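# Sharp Bounds on the Link Bias That Survives Rescaling in Adjusted Logistic Propensity Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjusted logistic propensity (ALP) weighting assumes a log link for participation in a volunteer cohort, whereas its main competitor assumes a logit link. Under the log link, multiplying the reference survey weights by a constant does not change the limiting fitted participation rates. Agreement across such scales therefore looks like evidence for the link. We determine how much bias this agreement leaves possible, for bounded outcomes and for true and fitted participation rates within a fixed factor of the overall rate $f$. Suppose that the logit link holds, $f$ is small, and the fitted log rates agree within $\varepsilon$ at a fixed number $J\ge2$ of well-separated scales. The worst asymptotic bias over covariate distributions then has exact order

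$$\min\{f,\ f^{2J-1}+\sqrt{f\varepsilon}\}.$$

If only the slopes agree, even exactly, the order remains $f$. For an unknown link with $s$ bounded derivatives and slope bounded away from zero on the log scale, agreement at $J$ scales leaves bias of order $J^{-s}$. Agreement within $\varepsilon$ at all scales leaves order $\{\log(1/\varepsilon)\}^{-s}$. The upper bounds hold in any dimension, and the matching examples have at most two covariates.

## 1. INTRODUCTION

Volunteer cohorts rarely resemble the populations from which they are recruited. A common remedy is to estimate participation rates with the help of a probability survey and to weight each volunteer by the inverse rate. The ALP method of Wang, Valliant and Li [1] does this with one weighted logistic regression on the stacked samples. It models the logarithm of the participation rate as linear in the covariates. The method of Chen, Li and Wu [2] (CLW) models the logit as linear.

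The choice matters when the cohort is an appreciable part of the population. In a simulation in [1] with a logit link and 20% participation, nominal 95% ALP intervals had 19% coverage. That paper leaves the development of diagnostics for the two links as an open problem.

It also introduces a variant, ALP.S, in which the survey weights are multiplied by a constant $\lambda$. Under the log link the slopes remain consistent, and the intercept is discarded. Under the logit link, the simulated bias of ALP.S was smaller than that of ALP at moderate and high participation rates. This suggests taking the device further: refit at several scales, and trust the answer if it is stable.

In this paper we find the limits of that extension. Under the logit link and bounded relative participation rates, ALP has worst-case bias of order $f$. We construct populations in which any fixed number of well-separated scales give the same limiting estimate for every outcome, while the bias is still of order $f$. The discarded intercepts change this sharply. If they also agree after the known shift by $\log\lambda$, the worst case drops to order $f^3$ for ALP and ALP.S, and each further scale gains two more powers of $f$. This gain is fragile, because a tolerance $\varepsilon\le f$ readmits bias of order $\sqrt{f\varepsilon}$. We also obtain the exact orders for unknown smooth links, and show that a refit with one constructed covariate avoids these losses for the logit link.

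## 2. METHODS

### 2.1. Basic setting

Let $E$ denote the average over a finite population, or over a limit of finite populations. A unit has covariates $x$, an outcome $y\in[0,1]$ and a participation rate $\pi$. Write $z=(1,x^T)^T$, $\mu=Ey$ and $f=E\pi$. The *log link* holds if $\log\pi$ is affine in $x$, and the *logit link* holds if $\operatorname{logit}\pi$ is affine in $x$.

Let $s_c$ be the cohort and $s_p$ the reference sample, with weights $d_i$. At scale $\lambda>0$, ALP solves

$$\sum_{i\in s_c}(1-p_i)z_i-\lambda\sum_{i\in s_p}d_ip_iz_i=0,\qquad p_i=\operatorname{expit}(\alpha+\beta^Tx_i).\tag{2.1.1}$$

Ordinary ALP uses $\lambda=1$, and the scale of ALP.S estimates $\lambda=f$. The fitted participation rate is $\lambda p/(1-p)$. Its population version $m_\lambda=\lambda\exp(\alpha_\lambda+\beta_\lambda^Tx)$ solves the expected equation, which can be written as

$$E\left\{\frac{\pi-m_\lambda}{\lambda+m_\lambda}\,z\right\}=0.\tag{2.1.2}$$

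We consider distinct scales $\lambda_1,\dots,\lambda_J$, and report the estimate obtained at $\lambda_1$. With $r=\pi/m_{\lambda_1}$, the pseudo-weighted mean targets $E(ry)/Er$. Its largest bias over outcomes is

$$B=\sup_{0\le y\le1}\left|\frac{E(ry)}{Er}-Ey\right|=\frac{E|r-Er|}{2Er}.\tag{2.1.3}$$

We use the following assumptions, with fixed constants $\kappa>1$ and $A>1$.

**A1.** The rate $\pi$ is a function of $x$. Also $E\|x\|<\infty$, and $x$ is not confined to a hyperplane.

**A2.** Both $\pi$ and $m_{\lambda_1}$ lie in $[f/\kappa,\kappa f]$, and $\kappa f\le1$.

**A3.** The numbers $a_j=f/\lambda_j$ satisfy $a_j\le A$ and $|a_i-a_j|\ge1/A$ for $i\ne j$.

The bound on $\pi$ in A2 corresponds to condition C2 of [1]. ALP and ALP.S have $a=f$ and $a=1$, so they satisfy A3 with $A=2$ whenever $f\le1/2$.

### 2.2. Existing results on scaling

The invariance of the slopes under a correct model is a classical property of case-control sampling [3,4]. Kagan [5] showed that the corresponding invariance of the model characterizes the logistic function. Under misspecification, the limiting slopes generally depend on the relative weight of the two samples [6-8]. These studies are the closest to ours. To our knowledge, they and later work do not determine how much bias is compatible with little or no such dependence. Recent comparisons of ALP, CLW and related methods concentrate on efficiency under a correct participation model [9,10].

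A comparison of scales is a specification check in the sense of Hausman [11]. Checks based on finitely many moments are known to miss some alternatives [12], and Lumley [13] studied the bias from contiguous alternatives that tests cannot reliably detect. In Sections 2.3 and 2.4 the alternative is one specified parametric link, and the fits can agree exactly in the population.

### 2.3. Agreement of the fitted participation rates

Measure the disagreement among the fits by

$$D=\max_j\|\log m_{\lambda_j}-\log m_{\lambda_1}\|_\infty .$$

This compares both the slopes and the shifted intercepts $\alpha_\lambda+\log\lambda$. Under the log link, $D=B=0$.

**Theorem 1.** Exact order of the bias under the logit link (see Appendix B)

Fix $J\ge2$. There are positive constants $c,C,f_0$, depending only on $J,\kappa,A$, with the following property. For every $0<f\le f_0$, all scales satisfying A3, and every $\varepsilon\ge0$,

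$$c\min\{f,f^{2J-1}+\sqrt{f\varepsilon}\}\ \le\ \sup B\ \le\ C\min\{f,f^{2J-1}+\sqrt{f\varepsilon}\}.\tag{2.3.1}$$

The supremum is over populations of any covariate dimension that have overall rate $f$, follow the logit link, and satisfy A1, A2 and $D\le\varepsilon$.

The lower bound holds with two uniformly bounded covariates, a uniformly nonsingular covariance matrix, at most $3J+2$ covariate patterns, and an outcome that is a fixed smooth function of the first covariate.

The exponent $2J-1$ is the order of the Padé approximation to $-\log(1-m)$, the difference between the two links, by a ratio of polynomials of degree $J-1$.

### 2.4. Agreement of the slopes alone

The pseudo-weighted mean depends only on the slopes. Equal slopes therefore give equal limiting estimates for every outcome.

**Theorem 2.** Equal slopes do not improve the order (see Appendix C)

In the setting of Theorem 1, replace $D\le\varepsilon$ by $\beta_{\lambda_1}=\dots=\beta_{\lambda_J}$. Then

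$$cf\le\sup B\le Cf.\tag{2.4.1}$$

The lower bound holds with two covariates and $4J+2$ equally frequent covariate patterns.

The upper bound $Cf$ holds without any agreement among the fits. For fixed $J$, the improvement in order in Theorem 1 thus requires the intercepts.

### 2.5. Unknown links

Fix an integer $s\ge1$ and a constant $L>1$.

**A4.** There is an $s$ times continuously differentiable function $\psi$ on $[-\log\kappa,\log\kappa]$ such that $\psi\{\log(\pi/f)\}$ is affine in $x$. It satisfies $1/L\le\psi'\le L$ and $|\psi^{(k)}|\le L$ for $2\le k\le s$.

This class contains the log link and, for small $f$, the logit link.

**Theorem 3.** Exact orders for unknown links (see Appendix D)

Under A1, A2 and A4, the following hold with positive constants $c,C$ depending only on $\kappa,L,s$.

(a) If the slopes agree at any $J\ge1$ distinct scales $\lambda_1,\dots,\lambda_J$, then $B\le CJ^{-s}$.

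(b) Let $\lambda_1=f$ and $0<\varepsilon\le1/2$. Suppose that, for each $\lambda\in[f,2f]$, the values of $(\beta_\lambda-\beta_f)^Tx$ lie in an interval of length $\varepsilon$. Then $B\le C\{\log(1/\varepsilon)\}^{-s}$.

(c) For every $0<f\le1/\kappa$ and any $J$ distinct scales, some population with one covariate satisfies A1, A2, A4 and

$$m_{\lambda_1}=\dots=m_{\lambda_J},\qquad \sup_{\lambda>0}\|\log m_\lambda-\log m_{\lambda_1}\|_\infty\le Ce^{-cJ},\qquad B\ge cJ^{-s}.$$

Part (c) shows that (a) is sharp. Taking $J$ proportional to $\log(1/\varepsilon)$ shows that (b) is sharp, even if the intercepts and all scales in $(0,\infty)$ are examined.

### 2.6. Refitting with a constructed covariate

The losses in Theorems 1 and 2 can be avoided by using Pregibon's idea [14] of adding a function of the fitted values to the regression. Put $m=m_{\lambda_1}$. Let $m^+$ solve (2.1.2) at the same scale with $-\log(1-m)$ appended to the covariates. If this variable is already affine in $x$, put $m^+=m$.

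**Proposition.** One refit controls the bias (see Appendix E)

Assume A1, A2 and $f/\kappa\le m^+\le\kappa f$. There are $C$ and $f_0>0$, depending only on $\kappa$, such that the following holds for $f\le f_0$. Under the log link, $m^+=m=\pi$. Under the logit link,

$$\|\log(m^+/\pi)\|_2\le Cf\|\log(m/\pi)\|_2,\qquad B\le C\|\log(m^+/m)\|_2,$$

where $\|h\|_2^2=Eh^2$.

## 3. EXAMPLES

### 3.1. Population construction

The examples for Theorems 1 and 2 all follow the model

$$\operatorname{logit}\pi=\log f+x_1+fx_2.\tag{3.1.1}$$

Here $\log\pi=\log f+x_1+fx_2+\log(1-\pi)$. When $x_2$ is close to $e^{x_1}$, the last two terms nearly cancel, and ALP fits approximately $m=fe^{x_1}$. The examples choose the covariate patterns and their frequencies so that the remaining error $\pi-m$ is invisible, or nearly so, to the comparison being made. Appendices B and C give the details.

### 3.2. Results in samples

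A comparison of sample fits must tolerate sampling error. The next result shows what that costs.

**Corollary** (see Appendix B). Let the population size $N\to\infty$. Allow $f\le f_0$ and the $J$ nonrandom scales to vary with $N$, subject to A3. Let units join the cohort independently, and let $s_p$ be a simple random sample of size $n_p$. Put $n=\min(Nf,n_p)$, and suppose that $\varepsilon\le f$ and $\varepsilon\sqrt n\to\infty$.

There are finite populations following the logit link, with overall rate $f\{1+O(1/N)\}$, in which with probability tending to one

$$\max_j\|\log\hat m_{\lambda_j}-\log\hat m_{\lambda_1}\|_\infty\le\varepsilon\qquad\text{and}\qquad|\hat\mu_{\lambda_1}-\mu|\ge c\,(f^{2J-1}+\sqrt{f\varepsilon}).$$

An error larger than order $\sqrt f\,n^{-1/4}$ can therefore pass such a check, although the sampling error has order $n^{-1/2}$.

## 4. DISCUSSION

Scaling was introduced in [1] to reduce variance under the log link, and our results do not affect that use. They describe how far the same device can protect against a wrong link. An analyst who compares scales should retain the intercepts. For the choice between the ALP and CLW links, the constructed covariate gives the stronger population guarantee, since the bias is bounded by a constant times the change in the fit.

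The lower bounds are worst cases over covariate distributions. In other populations, including the simulated ones in [1], a wrong link does make ALP and ALP.S differ. We have determined orders but not optimal constants, and all our bounds use A2. The sampling distribution of the refit in Section 2.6 under complex survey designs is not treated here.

**REFERENCE**

1. Wang L, Valliant R, Li Y. Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. Statistics in Medicine. 2021;40:5237-50. arXiv:2007.02476.
2. Chen Y, Li P, Wu C. Doubly robust inference with nonprobability survey samples. Journal of the American Statistical Association. 2020;115:2011-21.
3. Prentice RL, Pyke R. Logistic disease incidence models and case-control studies. Biometrika. 1979;66:403-11.
4. Scott AJ, Wild CJ. Fitting logistic models under case-control or choice based sampling. Journal of the Royal Statistical Society B. 1986;48:170-82.
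5. Kagan A. A note on the logistic link function. Biometrika. 2001;88:599-601.
6. Xie Y, Manski CF. The logit model and response-based samples. Sociological Methods & Research. 1989;17:283-302.
7. Scott AJ, Wild CJ. On the robustness of weighted methods for fitting models to case-control data. Journal of the Royal Statistical Society B. 2002;64:207-19.
8. Fithian W, Hastie T. Finite-sample equivalence in statistical models for presence-only data. Annals of Applied Statistics. 2013;7:1917-39.
9. Beaumont JF, Bosa K, Brennan A, Charlebois J, Chu K. Authors' response to comments on "Handling non-probability samples through inverse probability weighting with an application to Statistics Canada's crowdsourcing data". Survey Methodology. 2024;50(1).
10. Beresovsky V, Gershunskaya J, Savitsky TD. Review of quasi-randomization approaches for estimation from non-probability samples. arXiv:2312.05383.
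11. Hausman JA. Specification tests in econometrics. Econometrica. 1978;46:1251-71.
12. Newey WK. Generalized method of moments specification testing. Journal of Econometrics. 1985;29:229-56.
13. Lumley T. Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.
14. Pregibon D. Goodness of link tests for generalized linear models. Applied Statistics. 1980;29:15-24.
15. Pólya G, Szegő G. Problems and Theorems in Analysis II. Springer; 1976.
16. DeVore RA, Lorentz GG. Constructive Approximation. Springer; 1993.
17. Walsh JL. Interpolation and Approximation by Rational Functions in the Complex Domain. American Mathematical Society; 1935.
18. Pinkus A. n-Widths in Approximation Theory. Springer; 1985.

# Supporting Document

## A. Preliminaries

The positive constants $c,C$ may change from line to line. They depend only on the quantities allowed in the result being proved. Write

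$$\ell(m)=-\log(1-m),\qquad R=\|r-1\|_2 .$$

By A2, $r\ge\kappa^{-2}$, so $B\le\kappa^2R/2$.

Equation (2.1.2) has a unique solution. It is the stationarity condition of $E\{\pi\log p+\lambda\log(1-p)\}$. Under A1 this function is strictly concave in $(\alpha,\beta)$. It is at most $-E\{\min(\pi,\lambda)|\alpha+\beta^Tx|\}$, so it tends to $-\infty$ at infinity.

We use three classical facts.

**F1** [15, Part V]. A sum $\sum_kP_k(\log u)u^k$, over finitely many distinct $k$ and nonzero real polynomials $P_k$, has at most $\sum_k(\deg P_k+1)-1$ positive zeros.

**F2** (Jackson [16]). If $h$ and its first $s$ derivatives are bounded by $M$ on a fixed compact interval, then for each $n\ge0$ some polynomial of degree at most $n$ approximates $h$ there within $CM(n+1)^{-s}$.

**F3** (Bernstein [16,17]). A polynomial of degree at most $n$ that is bounded by $M$ on a fixed nondegenerate interval is bounded by $MC^n$ on any fixed bounded subset of $\mathbb C$.

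For $a=f/\lambda$, write $m_\lambda=f\exp(\theta_a^Tz)$. Then $\theta_a$ is the root of

$$\Psi_a(\theta)=(1+a)E\left\{\frac{\pi/f-e^{\theta^Tz}}{1+ae^{\theta^Tz}}\,z\right\}.$$

**Lemma.** Suppose that $\|z\|\le M$, that $Ezz^T\succeq I/M$, and that $\pi/f$ and $\exp(\theta_*^Tz)$ lie in $[1/M,M]$. There is $c_M>0$, independent of $a$, such that $\|\Psi_a(\theta_*)\|<c_M$ implies $\|\theta_a-\theta_*\|\le\|\Psi_a(\theta_*)\|/c_M$.

*Proof.* The Jacobian of $\Psi_a$ is

$$-E\left\{\frac{(1+a)(1+a\pi/f)e^{\theta^Tz}}{(1+ae^{\theta^Tz})^2}\,zz^T\right\}.$$

It is negative definite everywhere. On the unit ball about $\theta_*$ it is at most $-c_MI$, uniformly in $a$. Integration along the segment from $\theta_*$ to $\theta_a$ gives $\|\Psi_a(\theta_*)\|\ge c_M\min(1,\|\theta_a-\theta_*\|)$. ∎

In Appendices B and C, put

$$q(u)=\prod_{j=1}^J(1+a_ju),\qquad q_j(u)=\frac{q(u)}{1+a_ju}.$$

Let $\mathcal A$ be the compact set of vectors in $[0,A]^J$ whose entries differ by at least $1/A$. For $a\in\mathcal A$, the $q_j$ form a basis of the polynomials of degree less than $J$. Indeed, $t^{J-1}q_j(-1/t)=\prod_{k\ne j}(t-a_k)$ is a nonzero multiple of a Lagrange basis polynomial. By compactness, the coordinates of a polynomial in this basis are at most $C$ times its largest coefficient in absolute value.

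## B. Proof of Theorem 1 and the Corollary

### B.1. Upper bound

Take $\kappa f\le1/2$, and write $m=m_{\lambda_1}=fu$. Define

$$\Delta=\operatorname{logit}\pi-\operatorname{logit}m,\qquad \xi=\operatorname{logit}\pi-\log m=\Delta+\ell(m).$$

The variable $\xi$ is affine in $x$. By A2 and the mean value theorem, $\Delta$, $\pi/f-u$ and $r-1$ have the same sign and comparable absolute values. Put

$$G_j(\phi)=E\left\{\frac{(\pi/f-u)\phi}{1+a_ju}\right\}.$$

Equation (2.1.2) gives $G_1(\xi)=0$. Hence

$$cR^2\le G_1(\Delta)=-G_1\{\ell(m)\}\le CfR,\qquad\text{so}\qquad R\le Cf.\tag{B.1}$$

This proves the upper bound when $\varepsilon>f$. Suppose now that $\varepsilon\le f$.

For affine $\phi$, the expression $G_j(\phi)$ becomes zero if $u$ is replaced by $m_{\lambda_j}/f$. This replacement moves $u$ by at most $C\varepsilon$, so $|G_j(\phi)|\le C\varepsilon E|\phi|$. By (B.1), $E|\xi|\le Cf$. Therefore

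$$|G_j(1)|\le C\varepsilon,\qquad|G_j(\xi)|\le Cf\varepsilon.\tag{B.2}$$

Apply Gauss-Legendre quadrature with $J-1$ nodes $\tau_i\in(0,1)$ to $\ell(m)=\int_0^1m(1-m\tau)^{-1}d\tau$. The weights $w_i$ are positive, and the rule is exact through degree $2J-3$. The result is

$$\sum_{i=1}^{J-1}\frac{w_im}{1-\tau_im}=\frac{U(m)}{V(m)},\qquad V(m)=\prod_{i=1}^{J-1}(1-\tau_im).$$

Both polynomials have degree less than $J$, and $U(0)=0$. For $0\le m\le1/2$ we have $2^{1-J}\le V(m)\le1$. Expanding the geometric series gives

$$|\ell(m)-U(m)/V(m)|\le2m^{2J-1}.\tag{B.3}$$

As polynomials in $u$, $V(fu)$ has coefficients $O(1)$ and $U(fu)$ has coefficients $O(f)$. Expand them in the basis $q_j$ and use (B.2). This gives

$$\left|E\left[\frac{\pi/f-u}{q(u)}\{V(m)\xi-U(m)\}\right]\right|\le Cf\varepsilon.$$

By (B.3), the term in braces is $V(m)\Delta+O(f^{2J-1})$. It follows that $R^2\le Cf^{2J-1}R+Cf\varepsilon$, and so $R\le C(f^{2J-1}+\sqrt{f\varepsilon})$. Together with (B.1), this proves the upper bound.

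### B.2. Lower bound

**A signed vector.** Put $\zeta=(1-1/\kappa)/2$. Fix distinct $u_1,\dots,u_{3J+1}$ in $(1-\zeta/2,1+\zeta/2)$. Form the $3J\times(3J+1)$ matrix whose rows are the values at these points of

$$u^k\quad(0\le k\le2J-1),\qquad u^j\log u\quad(0\le j\le J-1).\tag{B.4}$$

By F1, all its maximal minors are nonzero. It therefore has a null vector $\omega^0$ with no zero entry. Let $\sigma_i=\operatorname{sign}\omega_i^0$.

Let $\delta>0$ be a small constant and let $0\le\eta_0\le\delta f^{2J-1}$. We claim that, for small $\delta$ and $f$, there is a vector $\omega$ close to $\omega^0$ such that, for $0\le j\le J-1$,

$$\sum_i\omega_iu_i^j=\sum_i\omega_iu_i^j\log u_i=\sum_i\omega_iu_i^j\{\ell(fu_i)+\sigma_i\eta_0\}=0.\tag{B.5}$$

Multiply the $j$th row of the third group by $f^j$ and expand $\ell$. Use the first group to remove all powers of $u$ below $J$. The row becomes

$$\sum_{k=J}^{2J-1}\frac{(fu)^k}{k-j}+O(f^{2J}+\eta_0).$$

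The $J\times J$ Cauchy matrix $\{1/(k-j)\}$ is invertible. Apply its inverse and divide row $k$ by $f^k$. The rows become $u^k+O(f+\delta)$ for $J\le k\le2J-1$. Thus (B.5) is equivalent to a system whose matrix is within $O(f+\delta)$ of (B.4). Its vector of signed maximal minors proves the claim. In particular, $\omega_i$ has sign $\sigma_i$, and $c\le|\omega_i|\le C$.

**The population.** For $0<\eta\le\delta f$, define covariate patterns by

$$x_{1i}=\log u_i,\qquad x_{2i}=\{\ell(fu_i)+\sigma_i\eta\}/f,$$

and define $\pi_i$ by (3.1.1). Then $\operatorname{logit}\pi_i=\operatorname{logit}(fu_i)+\sigma_i\eta$. Hence $\pi_i/f-u_i$ has sign $\sigma_i$ and absolute value comparable to $\eta$. Give pattern $i$ the mass

$$Q_i=\frac{\gamma\,\omega_iq(u_i)}{\pi_i/f-u_i},$$

where $\gamma>0$ makes $\sum_iQ_i=1/2$. Then $\gamma$ is comparable to $\eta$, and every $Q_i\ge c$.

Put the remaining mass $1/2$ on one more pattern of the same form, with $\sigma_0=0$ and $u_0=2-2\sum_iQ_i\pi_i/f$. There $\pi_0=fu_0$, so $E\pi=f$. For small $f$, all $u_i$ and $\pi_i/f$ lie in $(1-\zeta,1+\zeta)$, which is strictly inside $[1/\kappa,\kappa]$.

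We have $x_2=u+O(f+\delta)$, and $1,\log u,u$ are linearly independent on the fixed points. The hypotheses of the Lemma therefore hold uniformly, with $\theta_*=(0,1,0)^T$. Pattern 0 contributes nothing to $\Psi_{a_j}(\theta_*)$. By (B.5),

$$\|\Psi_{a_j}(\theta_*)\|=(1+a_j)\gamma\Big\|\sum_i\omega_iq_j(u_i)z_i\Big\|\le\frac{C\eta\,|\eta-\eta_0|}{f}.\tag{B.6}$$

Let $y$ be a fixed smooth function of $x_1$ with values in $[0,1]$, equal to 1 where $\sigma_i=1$ and to 0 where $\sigma_i=-1$. Put $r_*=\pi/(fu)$. Let $P_+$ and $P_-$ be the means of the positive and negative parts of $r_*-1$. Both are at least $c\eta$, so

$$\frac{E(r_*y)}{Er_*}-Ey=\frac{P_+(1-Ey)+P_-Ey}{Er_*}\ge c\eta.\tag{B.7}$$

The constants in (B.6) and (B.7) do not depend on $\delta$ once it is small.

**Two choices of $\eta$.** First take $\eta=\eta_0=\delta f^{2J-1}$. By (B.6), every $m_{\lambda_j}$ equals $fu$. Thus $D=0$, and the bias is at least $c\delta f^{2J-1}$.

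Next, for $0<\varepsilon\le f$, take $\eta_0=0$ and $\eta=\delta\sqrt{f\varepsilon}$. By (B.6) and the Lemma,

$$\|\log m_{\lambda_j}-\log(fu)\|_\infty\le C\delta^2\varepsilon.$$

For small $\delta$, both A2 and $D\le\varepsilon$ hold. Since $\varepsilon\le\sqrt{f\varepsilon}$, the bias is at least

$$c\delta\sqrt{f\varepsilon}-C\delta^2\varepsilon\ge\tfrac12c\delta\sqrt{f\varepsilon}.$$

For $\varepsilon>f$, use the example with $\varepsilon=f$. The larger of the two biases gives (2.3.1). ∎

### B.3. Proof of the Corollary

Use the example for tolerance $\varepsilon/2$, and round its masses to multiples of $1/N$. Means of bounded variables change by $O(1/N)$. Equation (2.1.1) is equivalent to $\hat\Psi_a(\theta)=0$, where

$$\hat\Psi_a(\theta)=\frac{1+a}{N}\left\{\sum_{s_c}\frac{z_i/f}{1+ae^{\theta^Tz_i}}-\sum_{s_p}\frac{d_ie^{\theta^Tz_i}z_i}{1+ae^{\theta^Tz_i}}\right\}.$$

The two terms have variances $O\{1/(Nf)\}$ and $O(1/n_p)$. Hence $\hat\Psi_{a_j}(\theta_{a_j})=O_p(n^{-1/2})$.

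The Jacobian of $\hat\Psi_{a_j}$ is negative semidefinite everywhere. On the unit ball about $\theta_{a_j}$ it is at most $-cN^{-1}\sum_{s_p}d_iz_iz_i^T$, and hence at most $-c'I$ with probability tending to one. The concave sample criterion then has its maximum in that ball with probability tending to one, and the argument of the Lemma gives $\hat\theta_{a_j}-\theta_{a_j}=O_p(n^{-1/2})$.

The pseudo-weighted mean likewise differs from its target by $O_p(n^{-1/2})$. These errors are negligible, since $n^{-1/2}=o(\varepsilon)$ and $\varepsilon\le\sqrt{f\varepsilon}$. ∎

## C. Proof of Theorem 2

The upper bound is (B.1). For the lower bound, take $\zeta$ as in B.2. Fix $2J+1$ distinct numbers $u_i\in(1-\zeta,1+\zeta)$ with average 1. Attach two patterns to each, indexed by $h=g_i\pm e_i$ with $e_i>0$, and give all patterns equal mass. Put

$$\pi=fu(1+fh),\qquad x_1=\log u,\qquad x_2=\frac{\log(1+fh)+\ell(\pi)}{f}.$$

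Then (3.1.1) holds. The variable $x_2$ extends smoothly to $f=0$, where it equals $h+u$.

We seek fits $m_{\lambda_j}=c_jfu$, which all have the same slopes. The intercept equation is

$$E\left\{\frac{u(1+fh-c_j)}{1+a_jc_ju}\right\}=0.$$

Its derivative in $c_j$ is negative. It therefore defines $c_j$ smoothly in $(g,e,a,f)$ near $f=0$, with $c_j=1$ at $f=0$.

Let $E_j$, $\operatorname{Var}_j$ and $\operatorname{Cov}_j$ refer to weights proportional to $u/(1+a_jc_ju)$. Then $c_j=1+fE_jh$. The requirement $E\pi=f$ and the remaining components of (2.1.2) become

$$E(ug)=0,\qquad\operatorname{Cov}_j(h,x_1)=0,\qquad\operatorname{Cov}_j(h,x_2)=0\qquad(1\le j\le J).\tag{C.1}$$

At $f=0$, the last two groups read

$$\operatorname{Cov}_j(g,\log u)=0,\qquad\operatorname{Cov}_j(g,u)+\operatorname{Var}_j(g)+E_je^2=0.\tag{C.2}$$

Fix $a\in\mathcal A$ and $f=0$. We show that the $2J$ functionals $\operatorname{Cov}_j(\cdot,\log u)$ and $\operatorname{Cov}_j(\cdot,u)$ are linearly independent. A dependence would give, at all the points $u_i$,

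$$\sum_jq_j(u)\{b_j(\log u-E_j\log u)+b_j'(u-E_ju)\}=0.$$

The left side is $P_1(u)\log u+P_2(u)$ with $\deg P_1<J$ and $\deg P_2\le J$. By F1, both polynomials vanish identically. Hence every $b_j=0$, and

$$\sum_jb_j'\,\frac{u-E_ju}{1+a_ju}\equiv0.$$

Since $E_ju>0$, the pole at $-1/a_j$ forces $b_j'=0$ whenever $a_j>0$. At most one term remains, so it vanishes too.

The functional $g\mapsto E(ug)$ is independent of these, because it alone is nonzero on constants. The $J$ functionals $E_j$ are independent of each other, because the $q_j$ are.

We can therefore choose vectors $g^0$ and $v$ such that, for every $j$,

$$E(ug^0)=0,\quad\operatorname{Cov}_j(g^0,\log u)=0,\quad\operatorname{Cov}_j(g^0,u)=-1,\quad E_jv=-\operatorname{Var}_j(g^0).$$

For small $\delta>0$, set $g=\delta g^0$ and $e_i=(\delta+\delta^2v_i)^{1/2}>0$. These values solve (C.1) at $f=0$.

At this solution the Jacobian in $(g,e)$ has full row rank. The first $J+1$ equations do not involve $e$ and have rank $J+1$ in $g$. The last $J$ equations have rank $J$ in $e$, since every $e_i>0$. The implicit function theorem gives solutions for all nearby $a$ and all small $f$, with $g$ and $e$ bounded and every $e_i$ bounded away from zero. Finitely many such neighborhoods cover $\mathcal A$, so the bounds and $f_0$ are uniform.

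For small $f$, these populations satisfy A1 and A2. Finally $r=(1+fh)/c_1$, and so

$$B=\frac{fE|h-Eh|}{2(1+fEh)}\ge\frac{f\min_ie_i}{2(1+fEh)}\ge cf.\qquad∎$$

## D. Proof of Theorem 3

### D.1. Upper bounds

Equation (2.1.2) is unchanged when $\pi$, $m_\lambda$ and $\lambda$ are multiplied by a common constant. Multiply them by $\kappa/f$, and put $b=\kappa^2$. Then $\pi$ and $u=m_{\lambda_1}$ lie in $[1,b]$, and $r=\pi/u$. After shifting $\psi$ and its argument, $\psi(\log\pi)$ is affine in $x$ and $\psi(0)=0$.

**Step 1: reduction to a smooth function of $u$.** Let $W(u)=u(\lambda_1+1)/(\lambda_1+u)$. It lies in $[1,b]$, and its $C^s$ norm is bounded uniformly in $\lambda_1$. By (2.1.2),

$$E\{(r-1)W\}=E\{(r-1)W\psi(\log\pi)\}=0.$$

Put $F(u)=W(u)\{\psi(\log u)-c_0\}$, with $c_0$ chosen so that $EF=0$. Its $C^s$ norm is at most $C$. Since $\psi'\ge1/L$,

$$cR^2\le E[(r-1)W\{\psi(\log\pi)-\psi(\log u)\}]=-E(rF).\tag{D.1}$$

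**Step 2: an integral equation.** Let $(u',r')$ be an independent copy of $(u,r)$, and let $E'$ average over it. Define

$$H(u,u')=uu'\,\frac{\log u-\log u'}{u-u'}=\int_0^1\frac{uu'\,d\tau}{\tau u+(1-\tau)u'}.$$

This kernel is smooth and symmetric, with values in $[1,b]$. For a function $h$ of $u$, set

$$\mathcal Lh(u)=E'[H(u,u')\{h(u)-h(u')\}],$$

$$T(h)=E(r\mathcal Lh)=\tfrac12E[H(u,u')(r-r')\{h(u)-h(u')\}].$$

Then $T(1)=0$ and $|T(h)|\le bR\|h\|_\infty$.

The operator $\mathcal L$ is bounded and self-adjoint on the square-integrable functions of $u$ with mean zero. On that space $E(h\mathcal Lh)\ge Eh^2$. Hence $\mathcal Lh=F$ has a solution with $\|h\|_2\le\|F\|_2$. The formula

$$h(u)=\frac{F(u)+E'\{H(u,u')h(u')\}}{E'H(u,u')}$$

extends this solution to $[1,b]$ with $C^s$ norm at most $C$. By (D.1),

$$R^2\le C|T(h)|.\tag{D.2}$$

**Step 3: the information in the slopes.** For $k_t(u)=1/(t+u)$, direct calculation gives

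$$T(k_t)=E(\pi k_t)E(uk_t\log u)-E(\pi k_t\log u)E(uk_t).$$

If the slopes at $\lambda$ equal those at $\lambda_1$, then $m_\lambda=c_\lambda u$. With $t=\lambda/c_\lambda$, equation (2.1.2) gives $E\{(\pi-c_\lambda u)k_t\phi\}=0$ for $\phi=1$ and $\phi=\log u$. Consequently

$$T(k_t)=0,\qquad\lambda=\Lambda(t):=t\,E(\pi k_t)/E(uk_t).\tag{D.3}$$

In particular, distinct scales give distinct values of $t$.

**Step 4: approximation.** For any distinct $t_1,\dots,t_J>0$, we show that a linear combination of $1,k_{t_1},\dots,k_{t_J}$ is within $CJ^{-s}$ of $h$ on $[1,b]$. The method is interpolation with prescribed poles, as in [17].

By F2, choose a polynomial $P$ of degree at most $n$ within $C(n+1)^{-s}$ of $h$. Put $S(u)=\prod_j(t_j+u)$, and let $p$ be the Taylor polynomial of degree $J$ of $PS$ at 1. Cauchy's remainder formula on the circle $|w-1|=b$ gives, for $u\in[1,b]$,

$$\left|P(u)-\frac{p(u)}{S(u)}\right|\le b\max_{|w-1|=b}|P(w)|\prod_{j=1}^J\frac{(u-1)(t_j+1+b)}{b(t_j+u)}.$$

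Each factor in the product is at most $(1-1/u)(1+1/b)\le1-b^{-2}$. By F3, the right side is at most $C^{n+1}(1-b^{-2})^J$. Taking $n=\lfloor cJ\rfloor$ with $c$ small gives $\|h-p/S\|_\infty\le CJ^{-s}$.

Write $p/S=\gamma_0+\sum_j\gamma_jk_{t_j}$. Then (D.2) gives

$$R^2\le CRJ^{-s}+C\sum_j|\gamma_j|\,|T(k_{t_j})|.\tag{D.4}$$

Together with (D.3), this proves (a).

**Step 5: approximate agreement.** In (b), the scales now range over $[\kappa,2\kappa]$. For each of them, $\|\log m_\lambda-\log(c_\lambda u)\|_\infty\le\varepsilon$ for some constant $c_\lambda$. The intercept equation prevents $\pi-m_\lambda$ from having one strict sign throughout. Thus $c_\lambda$ and $t=\lambda/c_\lambda$ lie in $[1/C,C]$. Both identities in (D.3) now hold with error $O(\varepsilon)$, and $\Lambda$ is uniformly Lipschitz on this range.

Use the $J$ scales $\kappa(1+j/J)$. If $\varepsilon\le c/J$, the corresponding values of $t$ satisfy $|t_i-t_j|\ge c|i-j|/J$. Hence

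$$\prod_{i\ne j}|t_i-t_j|\ge(c/J)^{J-1}(j-1)!\,(J-j)!\ge C^{-J}.$$

Also $|p|\le C^J$ on $[1,b]$, so F3 gives $|p(-t_j)|\le C^J$. Therefore

$$|\gamma_j|=\frac{|p(-t_j)|}{\prod_{i\ne j}|t_i-t_j|}\le C^J.$$

Now (D.4) yields $R\le CJ^{-s}+C^J\sqrt\varepsilon$. For small $\varepsilon$, take $J=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small. For the remaining $\varepsilon$, use $B\le1$. This proves (b).

### D.2. Lower bound

Return to the original units. We use the extreme-point argument familiar from the theory of widths [18].

Put $n=8J+2$ and $\zeta=\frac12\log\kappa$. Let $x$ be uniform on $\{\zeta i/n:1\le i\le n\}$. Set $u=e^x/Ee^x$ and $\pi=fu(1+h)$. Impose on $h\in\mathbb R^n$ the $4J+1$ linear constraints

$$Eh=0,\qquad E\left(\frac{huz}{1+a_ju}\right)=0,\qquad E(hu^jz)=0\qquad(1\le j\le J).$$

Choose an extreme point of the set of solutions with $\|h\|_\infty\le\delta n^{-s}$. At most $4J+1$ of its coordinates lie strictly inside this bound. Otherwise a nonzero solution supported on those coordinates could be added and subtracted in a small multiple.

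The constraints give $E\pi=f$ and $m_{\lambda_j}=fu$ for all $j$. Assumption A1 holds, and A2 holds for small $\delta$. Moreover,

$$B=\tfrac12E|h|\ge\tfrac14\delta n^{-s}.$$

To verify A4, let $v_i=\log(\pi_i/f)$. For small $\delta$, consecutive values differ by at least $\zeta/(2n)$. Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and put

$$\psi(v)=v-\sum_i\log(1+h_i)\,\varphi\{2n(v-v_i)/\zeta\}.$$

Then $\psi(v_i)=\log u_i$, which is affine in $x$. The summands have disjoint supports, so the $k$th derivative of the sum is at most $C\delta n^{k-s}$ in absolute value for $k\le s$. Thus A4 holds for small $\delta$.

Finally, for every $a>0$,

$$\frac{1+a}{1+au}=\frac{1+a}{1+a\kappa}\sum_{k\ge0}\left\{\frac{a(\kappa-u)}{1+a\kappa}\right\}^k.$$

The prefactor is at most 1, and the ratio of the series is at most $1-\kappa^{-2}$. Let $\theta_*$ correspond to the fit $fu$. The constraints remove the first $J$ terms of this series from $\Psi_a(\theta_*)$. Hence $\|\Psi_a(\theta_*)\|\le C\delta e^{-cJ}$, uniformly in $a$. For small $\delta$, the Lemma gives the bound over all scales in (c). ∎

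## E. Proof of the Proposition

Under the log link, $\pi$ solves both the original and the enlarged equations, so $m^+=m=\pi$.

Under the logit link, the variable

$$\operatorname{logit}\pi-\ell(m)-\log m^+=\log(\pi/m^+)+\ell(\pi)-\ell(m)$$

is affine in the enlarged covariates. It is therefore orthogonal to

$$Z=\frac{\lambda_1+f}{\lambda_1+m^+}\cdot\frac{\pi-m^+}{f}.$$

The variables $Z$ and $\log(\pi/m^+)$ have the same sign and comparable absolute values. The Cauchy-Schwarz inequality gives, for $\kappa f\le1/2$,

$$\|\log(\pi/m^+)\|_2\le C\|\ell(\pi)-\ell(m)\|_2\le Cf\|\log(\pi/m)\|_2.$$

For small $f$, the triangle inequality then gives $\|\log(\pi/m)\|_2\le2\|\log(m^+/m)\|_2$. The result follows because $B\le CR\le C'\|\log(\pi/m)\|_2$. ∎
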